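# Online Search over Several Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online search framework of Anand, Ge, Kumar and Panigrahi, the input is an unknown prefix of one known sequence. We ask what happens when $k$ users each submit an unknown prefix of their own sequence, and one solution can serve many users. Treating the users separately gives a competitive ratio of $O(k)$. We show that the optimal ratio is $\Theta(\sqrt k)$, however long the sequences are. We also determine, up to constant factors, the optimal dependence on prediction errors and on the number of training samples. Our main technical result is a polynomial-time algorithm with ratio $O(\sqrt k\log^{5/2}k)$ that uses an exact offline solver as a black box. In contrast, polynomially many calls to a $(1+\gamma)$-approximate solver leave a ratio of $\Omega(k/\log^3k)$, for every constant $\gamma>0$.

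## 1 Introduction

Many online algorithms guess the optimal cost, buy an offline solution for the guess, and raise the guess when it fails. Anand, Ge, Kumar and Panigrahi [2] captured this structure in the OnlineSearch framework, where the input sequence is known and only its stopping point is revealed online. They gave a 4-competitive algorithm, and studied how regression on the optimal cost brings the ratio close to 1. Their motivating example is a data center shared by many users. However, if each user can stop at a different point, the combined input is no longer a prefix of any sequence known in advance. This leads to our question: *how much of online search survives when the input interleaves $k$ known sequences?*

We call this problem MultiSearch. User $i\in[k]$ has a known sequence of $n_i\ge0$ requests, and $n=\sum_i n_i\ge1$. A *state* is a vector $t\in\prod_i\{0,\dots,n_i\}$ of prefix lengths, and $\mathrm{opt}(t)$ is the optimal cost of serving these prefixes together. The input starts at state $0$, increments one coordinate in each step, and stops at an unknown state $T$. The algorithm may *buy* any state $u$ for $\mathrm{opt}(u)$. After each step, the coordinatewise maximum (the *join*, written $\vee$) of its purchases must dominate the current state. The competitive ratio compares its total payment with $\mathrm{opt}(T)$, and is 1 on the empty input by convention. Randomized algorithms face an oblivious adversary.

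We keep the assumptions of [2]. Costs are normalized so that $\mathrm{opt}(0)=0$ and $\mathrm{opt}(t)\ge1$ for $t\ne0$. They are *monotone*, and solutions are *composable*:
$$\mathrm{opt}(t)\le \mathrm{opt}(t\vee u)\le \mathrm{opt}(t)+\mathrm{opt}(u).$$
The case $k=1$ is OnlineSearch, and running its doubling algorithm for each user separately is $4k$-competitive.

### 1.1 Our Contributions

In Section 2, we give a deterministic $32\sqrt k$-competitive algorithm. It treats users as voters who rank solutions by the length of the prefix served, and it buys a committee of solutions. There is a lower bound of $\Omega(\sqrt k)$ even for randomized algorithms that know $\mathrm{opt}(T)$. So the quantity predicted in [2] now saves only a constant factor.

In Section 3, we predict the $k$ lengths instead. If $\eta^+$ of them are overestimated and $\eta^-$ are underestimated, by arbitrary amounts, we obtain a ratio of
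$$1+\epsilon+O\!\left(\frac{\sqrt{\eta^+}}{\epsilon}+\min\{\eta^-,\sqrt k\}\right).$$
Both error terms are optimal. If each length is a function of the features from a class of pseudo-dimension $d$, the best ratio learnable from $m$ samples is $\Theta(\min\{1+kd/(m+1),\sqrt k\})$.

These algorithms inspect exponentially many states. Our main technical contribution, in Section 4, is a randomized algorithm with ratio $O(\sqrt k\log^{5/2}k)$ that runs in time polynomial in $n$ and $k$. Its only access to the problem is a solver that evaluates $\mathrm{opt}$. To our knowledge, this is new even when each user has one request, which is online covering under an arbitrary monotone subadditive cost given by a value oracle.

The framework of [2] allows the offline solver to be exact or approximate. For one sequence, approximation changes the ratio by only a constant factor. Section 5 shows that for $k$ sequences the distinction is decisive. With a solver accurate to any fixed factor above 1, treating the users separately is optimal among polynomial-time black-box algorithms, up to a factor of $O(\log^3 k)$.

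### 1.2 Applicability of the MultiSearch framework

**Ski Rental for a Group.** Each of $k$ skiers leaves on an unknown day, and a shop sells bundles that cover specified skiers on specified days. Here $\mathrm{opt}(t)$ is the cheapest way to cover the first $t_i$ days of each skier $i$.

**Covering with Growing Demands.** An integer covering program has $k$ known constraints whose right-hand sides increase online. Our ratios do not depend on the number of variables or on the coefficients.

**Precedence Constraints.** Suppose the possible requests form a known partial order, and each can arrive only after its predecessors. By Dilworth's theorem, an order of width $k$ splits into $k$ chains. So every monotone subadditive cost on its subsets admits an $O(\sqrt k)$-competitive algorithm.

### 1.3 Related Work

OnlineSearch is closely related to online bidding [4]. Consistency and robustness are used as in [12], and switching between algorithms according to their spending is a standard device [10].

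MultiSearch is a special case of online set cover. The bound of Alon et al. [1] is logarithmic in the number of sets, but here there can be $2^k$ or more sets. The universal algorithm of Jia et al. [7] gives a ratio of $O(\sqrt{n\log n})$. Ezra et al. [5] apply it to subadditive costs given by an oracle, and note that their reduction takes exponential time. We replace the number of requests $n$ by the number of sequences $k$, and remove the exponential running time at a polylogarithmic loss.

The committee lemma in Section 2 is not new. It combines the stable lotteries of Cheng et al. [3] with the rounding of Jiang, Munagala and Wang [8]. Our contribution there is the connection to online search.

The prices in Section 4 are a variant of the Shapley value in Owen's integral form [11]. Their stability follows from a one-sided version of the level-one inequality of Talagrand [15], and our splitting rule uses region growing [9]. Hiding a random structure from value queries is a standard lower-bound method [14]. Small oracle errors are also known to obstruct submodular maximization [6]. In Section 5, the additional difficulty is that the structure must remain hidden while the input gradually reveals it.

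## 2 MultiSearch without Predictions

We begin with some notation. For $S\subseteq[k]$, the state $t_S$ agrees with $t$ on $S$ and is zero elsewhere. We write $e_i$ for the $i$-th unit vector and $|t|=\sum_i t_i$.

**Definition 1.** A *routine with budget $B$* is an online algorithm that has to serve only inputs with $\mathrm{opt}(T)\le B$. Let $N_i$ be the largest $\ell$ with $\mathrm{opt}(\ell e_i)\le B$. To *finish* user $i$ is to buy $N_ie_i$.

Finishing a user costs at most $B$, and by monotonicity it serves all of that user's requests. A routine can be run on a subset $I$ of the users, since $\mathrm{opt}(T_I)\le B$. A routine that starts late is first shown the requests it has missed.

**Lemma 1.** If every budget $B$ has a routine of expected cost at most $\rho B$, then there is a $4\rho$-competitive algorithm.

*Proof.* At the first request, and whenever $\mathrm{opt}(t)$ exceeds the current budget, start a new routine whose budget is the least power of two that is at least $\mathrm{opt}(t)$. The budgets depend only on the input and sum to less than $4\,\mathrm{opt}(T)$. ∎

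Let $\mathcal C$ be the set of states of cost at most $B$. We include a proof of the form of the committee lemma that we need.

**Lemma 2** (after [3, 8]). Let $I$ be a set of $q\geq1$ users. There are at most $2\sqrt q$ states of $\mathcal C$, with join $w$, and a set $I'\subseteq I$ with $|I'|\ge3q/4$, such that every $a\in\mathcal C$ has $a_i>w_i$ for at most $2\sqrt q$ users $i\in I'$.

*Proof.* Let $j=\lfloor2\sqrt q\rfloor$. Draw $a$ and $j$ other states independently from any one distribution on $\mathcal C$. By symmetry, $a$ is the strict maximum in a given coordinate with probability at most $1/(j+1)$. The minimax theorem therefore gives a random $j$-tuple from $\mathcal C$ whose join $W$ satisfies
$$\sum_{i\in I}\Pr[W_i<a_i]\le \frac q{j+1}\le\frac{\sqrt q}2\qquad\text{for every }a\in\mathcal C.$$
Let $\ell_i$ be the largest integer with $\Pr[W_i\ge\ell_i]\ge3/4$. If $a_i>\ell_i$, then $\Pr[W_i<a_i]>1/4$. So $a_i>\ell_i$ for at most $2\sqrt q$ users. Some outcome $w$ has $w_i\ge\ell_i$ for at least $3q/4$ users, and we take these as $I'$. ∎

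> **Algorithm 1: Elect$(I)$, with budget $B$**
>
> 1. Buy the states given by Lemma 2.
> 2. Finish any user $i\in I'$ who issues request number $w_i+1$.
> 3. Serve the users in $I\setminus I'$, if any, with Elect$(I\setminus I')$.

**Theorem 3.** Elect$(I)$ pays at most $8\sqrt{|I|}\,B$. Hence MultiSearch has a deterministic $32\sqrt k$-competitive algorithm.

*Proof.* Let $q=|I|$. Since $T\in\mathcal C$, Steps 1 and 2 cost at most $2\sqrt qB$ each. By induction, Step 3 costs at most $8\sqrt{q/4}\,B=4\sqrt qB$. Now apply Lemma 1. ∎

The matching lower bound uses a standard random instance. We state it as a lemma for later use.

**Lemma 4.** Let $s$ be a positive integer and $P$ a nonempty set of users, with $s=1$ or $|P|\ge4s^2$. Suppose that any purchase of cost $z$ serves at most $sz$ users of $P$. If $s$ distinct, uniformly random users of $P$ issue their first requests in random order, then any algorithm pays at least $s/4$ with probability at least $8/9$.

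*Proof.* The case $s=1$ is immediate. Otherwise, call an arrival *free* if it is already served and the algorithm has so far paid less than $s/4$. Each arrival is free with probability at most $(s^2/4)/(|P|-s)\le1/12$. Every purchase costs at least 1, so a total payment below $s/4$ requires more than $3s/4$ free arrivals. By Markov's inequality, this has probability at most $1/9$. ∎

**Theorem 5.** Every randomized algorithm for MultiSearch has ratio $\Omega(\sqrt k)$, even if it is given $\mathrm{opt}(T)$.

*Proof.* Give each user one request, and set $s=\max\{1,\lfloor\sqrt k/2\rfloor\}$ and $\mathrm{opt}(t)=\lceil|t|/s\rceil$. The input of Lemma 4 has optimal cost 1, and the algorithm pays at least $2s/9$ in expectation. ∎

## 3 MultiSearch with Predictions

### 3.1 Consistency and Robustness

Suppose we are given a prediction $\hat T$ of the final state. Let
$$\eta^+=|\{i:\hat T_i>T_i\}|,\qquad \eta^-=|\{i:\hat T_i<T_i\}|.$$
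An algorithm is *$(1+\epsilon)$-consistent* if its ratio is at most $1+\epsilon$ whenever $T=\hat T$. Its *robustness* is its ratio under arbitrary predictions.

**Theorem 6.** For every $\epsilon\in(0,1]$, there is a deterministic algorithm with ratio at most
$$1+\epsilon+72\sqrt{\eta^+}/\epsilon+36\min\{\eta^-,\sqrt k\}.$$
In particular, it is $(1+\epsilon)$-consistent and $O(\sqrt k/\epsilon)$-robust.

*Proof.* We serve the requests beyond the prediction and those within it separately.

*Requests beyond the prediction.* With budget $B$, finish each user who passes $\hat T_i$. If more than $\sqrt k$ users do so, switch to Elect$([k])$. This costs at most $9\min\{\eta^-,\sqrt k\}B$, and the doubling in Lemma 1 gives the last term.

*Requests within the prediction.* These form the truncated input $\min(t,\hat T)$. For each positive value $B$ of $\mathrm{opt}$, let $E_B$ be a smallest nonempty set with $\mathrm{opt}(\hat T_{[k]\setminus E_B})\le B$. Buying $\hat T_{[k]\setminus E_B}$ and running Elect$(E_B)$ is a routine with budget $B$ for the truncated input. It costs at most $r(B)=9B\sqrt{|E_B|}$.

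Define an algorithm $\mathcal A$ with phases $b=1,2,4,\dots$. Phase $b$ takes the largest $B$ with $r(B)\le b$, and runs its routine until the optimal cost of the truncated input exceeds $B$. The phase is skipped if there is no such $B$. A phase with $b\ge r(\mathrm{opt}(T))$ is never abandoned, so $\mathcal A$ pays a total of $C\le4r(\mathrm{opt}(T))$. If $\eta^+\ge1$, the set of overestimated users is a candidate for $E_{\mathrm{opt}(T)}$, and so $C\le36\sqrt{\eta^+}\,\mathrm{opt}(T)$.

Our algorithm follows $\mathcal A$ until a purchase would take its spending above $\epsilon\,\mathrm{opt}(\hat T)$. It then buys $\hat T$ instead, which serves the whole truncated input. It thus pays at most $(1+\epsilon)\mathrm{opt}(\hat T)$, which is at most $(1+\epsilon)\mathrm{opt}(T)$ when $\eta^+=0$. It switches only if $C>\epsilon\,\mathrm{opt}(\hat T)$, so it also pays at most $2C/\epsilon$. This covers the case $\eta^+\ge1$. ∎

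Neither error term can be improved.

**Theorem 7.** Let $1\le\eta\le k$ and $\epsilon\in(0,1]$.

1. Every randomized algorithm has ratio $\Omega(\min\{\eta,\sqrt k\})$ on some input with $\eta^+=0$ and $\eta^-\le\eta$.
2. Every $(1+\epsilon)$-consistent randomized algorithm has ratio $\Omega(\sqrt\eta/\epsilon)$ on some input with $\eta^+=\eta$ and $\eta^-=0$.

*Proof.* For the first claim, use the instance of Theorem 5 with $\hat T=0$ and with $s$ replaced by $\min\{s,\eta\}$.

For the second, let $s=\max\{1,\lfloor\sqrt\eta/2\rfloor\}$ and $K=s/(8\epsilon)$. We may assume $K>1$. Give $\eta$ users two requests each and the others none, and predict that all requests arrive. Set $\mathrm{opt}(t)=K$ if some $t_i=2$, and $\mathrm{opt}(t)=\min\{\lceil|t|/s\rceil,K\}$ otherwise. The *short* input consists of the first requests of $s$ random users and has optimal cost 1. The *long* input continues it to $\hat T$.

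Let $p$ be the probability that the algorithm makes a purchase of cost $K$ during the short input. Cheaper purchases satisfy the hypothesis of Lemma 4. Apply that lemma to the variant of the algorithm that serves arrivals individually from the moment it would make a purchase of cost $K$. It follows that, with probability at least $8/9-p$, the original algorithm makes no such purchase during the short input and still pays at least $s/4$.

The long input requires a purchase of cost $K$. Consistency therefore gives $(8/9-p)s/4\le\epsilon K=s/8$, so $p>1/3$. The expected ratio on the short input is at least $K/3$. ∎

### 3.2 The Sample Complexity of Learning to Search

We now extend the standard model of [2]. A feature $x$ is drawn from an unknown distribution, and $T_i=f_i(x)$ for an unknown $f_i$ in a known class $\mathcal F_i$ of pseudo-dimension at most $d$, where $d\ge1$. The interleaving is arbitrary. The learner sees $m$ independent samples $(x,T)$, and then the feature of a test instance. We measure its expected ratio over the samples and the test instance.

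We use a theorem of Rubinstein, Bartlett and Rubinstein [13]: *for every class of functions into a finite set of integers with pseudo-dimension at most $d$, there is a predictor that, given $m$ independent examples labeled by a member of the class, errs on a fresh example with probability at most $d/(m+1)$.*

**Theorem 8.** Let $\lambda=kd/(m+1)$. In the worst case over costs, classes, targets and distributions, the optimal expected ratio is $\Theta(\min\{1+\lambda,\sqrt k\})$. For $\lambda\le1$, it is at most $1+O(\sqrt\lambda)$.

*Proof.* Apply the predictor to each user, so that $\mathbb E[\eta^++\eta^-]\le\lambda$. Since $\sqrt{\eta^+}\le\min\{\eta^+,\sqrt k\}$, Theorem 6 with $\epsilon=\min\{1,\sqrt\lambda\}$ gives both upper bounds.

For the lower bound, let $s=\lfloor\min\{\lambda,\sqrt k\}/400\rfloor$. We may assume $s\ge100$. Give each user one request and set $\mathrm{opt}(t)=\lceil|t|/s\rceil$. Features are uniform on a grid with $d$ rows and $J=\lfloor k/(2s)\rfloor$ columns, so that $dJ\ge100(m+1)$. Each $\mathcal F_i$ consists of the $0/1$ functions with exactly one 1 in each row, and has pseudo-dimension $d$. Choose the $f_i$ independently and uniformly, and let requests arrive in random order.

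Let $P$ be the set of users whose 1 in the row of the test point lies at an unsampled point. There are three bad events.

- The test point was sampled. This has probability at most $1/100$.
- $|P|<k/2$. This has probability at most $1/50$, by Markov's inequality.
- $|T|\notin[s,5s]$. Since $|T|$ is binomial with mean in $[2s,4s]$, this has probability at most $4/s\le1/25$, by Chebyshev's inequality.

Condition on the samples, the test point and $|T|$, with no bad event occurring. The arrivals are then uniformly random distinct users of $P$, and $\mathrm{opt}(T)\le5$. Lemma 4, applied to the first $s$ arrivals, gives an expected ratio of $\Omega(s)$. ∎

Thus training data saves only a constant factor until there are about $d\sqrt k$ samples.

## 4 MultiSearch in Polynomial Time: A Pricing Approach

We now assume that the algorithm learns about the costs only by calling a solver, which returns $\mathrm{opt}(u)$ for a given state $u$. Solver calls, arithmetic operations and random draws take unit time.

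**Theorem 9.** For $k\ge2$, there is a randomized algorithm for MultiSearch that runs in time polynomial in $n$ and $k$ and has competitive ratio $O(\sqrt k\log^{5/2}k)$.

The algorithm buys one state and assigns each user a price for going beyond it. The prices of the users who do go beyond it sum to at most the budget. So we can afford to finish every user whose price is high at that moment. Prices may fall as requests arrive, and users whose prices become low are handed to recursive calls. The key fact is that the total fall of the price vector, in Euclidean norm, is only $O(\sqrt{\log k})$ times the budget. This keeps the recursive calls small.

### 4.1 Preliminaries

By Lemma 1, it suffices to design a routine with budget $B$. Put $c=\mathrm{opt}/B$, so that $c(T)\le1$ and finishing a user costs at most 1. Fix
$$D=\lfloor\log_2k\rfloor+1,\qquad L=\ln(k+1),\qquad \Lambda=256D^2\sqrt L .$$
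Consider a call on a set $I$ of $q$ users with $\sqrt q>\Lambda$, and put $\theta=\Lambda/\sqrt q<1$. All states in this call are supported on $I$ and bounded by $N=(N_i)_i$.

Let $S\subseteq I$ be the following random set: draw $p$ uniformly from $[0,1]$, and include each user independently with probability $p$.

**Definition 2.** For states $u$ and $\tau$, the *marginal cost* of user $i$ is
$$\phi_i(u,\tau)=\mathbb E\big[c(u_{S\cup\{i\}}\vee\tau)-c(u_S\vee\tau)\big].$$

The quantity inside the expectation lies in $[0,1]$, and it vanishes if $u_i=0$.

**Lemma 10.** For every state $u$, we have $c(u)\le2\sum_{i\in I}\phi_i(u,0)$.

*Proof.* Let $F(p)=\mathbb E[c(u_S)\mid p]$, so that $F'(p)=\sum_i\mathbb E[c(u_{S\cup\{i\}})-c(u_{S\setminus\{i\}})\mid p]$. Adding $i$ changes $S$ only when $i\notin S$. Since $F(0)=0$, integration by parts gives
$$\sum_i\phi_i(u,0)=\int_0^1(1-p)F'(p)\,dp=\int_0^1F(p)\,dp=\mathbb E\,c(u_S).$$
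The sets $S$ and $I\setminus S$ have the same distribution, and $c(u)\le c(u_S)+c(u_{I\setminus S})$. ∎

Next, we construct a random state in which every user spends about $\theta$, unless its whole sequence is cheaper than that.

**Definition 3.** Start a random walk at $u^0=N_I$. In a step from $u$, coordinate $i$ increases by one with probability $\theta/2$ if $u_i<N_i$, decreases by one with probability $\phi_i(u,0)/2$, and otherwise stays. Let $M=\lceil2n/\theta\rceil$, and let $U$ be the position of the walk at a uniformly random time in $\{0,\dots,M-1\}$.

To simulate a step, draw $S$ and use the realized difference in Definition 2 in place of $\phi_i$. This correlates the coordinates, but we use only their individual transition probabilities. So $U$ can be sampled in polynomial time. We do not need the walk to mix.

**Lemma 11.** We have $\mathbb E\,c(U)\le4q\theta$. Moreover, for $1\le\ell\le N_i$,
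$$\mathbb E\big[\phi_i(U,0)\,\mathbf 1\{U_i\le\ell\}\big]\ge\theta\Pr[U_i<\ell].$$

*Proof.* Summing the expected changes of coordinate $i$ over $M$ steps gives
$$-n\le\mathbb E[u_i^M-u_i^0]\le\tfrac M2\big(\theta-\mathbb E\,\phi_i(U,0)\big).$$
Hence $\mathbb E\,\phi_i(U,0)\le2\theta$, and Lemma 10 gives the first claim.

The quantity $\min\{u_i,\ell\}$ starts at its maximum value. Summing its expected changes gives
$$0\ge\tfrac M2\Big(\theta\Pr[U_i<\ell]-\mathbb E\big[\phi_i(U,0)\mathbf 1\{U_i\le\ell\}\big]\Big),$$
which is the second claim. ∎

### 4.2 The Algorithm

**Definition 4.** For a fixed state $w$, the *price* of user $i$ at state $\tau$ is
$$\pi_i(\tau)=\mathbb E\big[\phi_i(U,\tau)\,\mathbf 1\{U_i\le w_i+1\}\big].$$

Set $\kappa=\theta/(8D)$ and $h_a=\theta/8+a\kappa$ for $0\le a\le D$, so that $h_0=\theta/8$ and $h_D=\theta/4$. A price is the mean of a $[0,1]$-valued variable that we can sample, and the algorithm uses empirical means $\tilde\pi_i(\tau)$. We call an estimate *accurate* if its error is at most $\kappa/4$.

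> **Algorithm 2: Price-and-Split$(I)$**
>
> 1. If $\sqrt{|I|}\le\Lambda$, finish all users of $I$ and stop.
> 2. Let $w$ be the join of six independent copies of $U$, and let $Y_0=\{i:w_i<N_i,\ \tilde\pi_i(0)<h_D\}$. Repeat this trial until $c(w)\le96q\theta$ and $|Y_0|\le q/16$.
> 3. Buy $w$, and hand $Y_0$, if nonempty, to a recursive call. Declare the other users with $w_i<N_i$ *active*. Set $\tau=0$.
> 4. Whenever an active user $i$ issues request number $w_i+1$:
>    - (a) Finish and deactivate $i$, and set $\tau_i=w_i+1$.
>    - (b) Estimate the prices at $\tau$. Let $Z_a$ be the set of active users whose estimate is below $h_a$.
>    - (c) If $Z_0\ne\emptyset$, take the least $a<D$ with $|Z_{a+1}|\le2|Z_a|$. Deactivate $Z_{a+1}$ and hand it to a recursive call. This is a *split of level $a$*.

The index in Step 4(c) exists, since otherwise $|Z_D|>2^D>k$. Every request is served by $w$, by finishing its user, or by a recursive call. Also, $\tau\le T$ throughout, so $c(\tau)\le1$.

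### 4.3 Analysis

We first show that Step 2 ends quickly. Let $\nu_i$ be the least integer with $\Pr[U_i\le \nu_i]\ge1/2$. Call a trial *lucky* if $c(w)\le96q\theta$ and $w_i<\nu_i$ for at most $q/16$ users.

**Lemma 12.** A trial is lucky with probability at least $1/2$. A lucky trial with accurate estimates ends Step 2.

*Proof.* Lemma 11 and composability give $\mathbb E\,c(w)\le24q\theta$. Also, $\Pr[w_i<\nu_i]\le2^{-6}$ for each $i$. By Markov's inequality, each of the two conditions fails with probability at most $1/4$.

If $\nu_i\le w_i<N_i$, then Lemma 11 with $\ell=w_i+1$ gives $\pi_i(0)\ge\theta/2$. With an accurate estimate, such a user is not in $Y_0$. ∎

Next, we bound the cost of Step 4(a).

**Lemma 13.** If its estimates are accurate, a call executes Step 4 at most $16/\theta$ times.

*Proof.* Let $\Psi(\tau)=\mathbb E\,c(U_S\vee\tau)$. By composability, $\Psi(\tau)-\Psi(0)\le c(\tau)\le1$.

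Suppose user $i$ changes $\tau$ to $\tau'$. We always have $U_S\vee\tau'\ge U_S\vee\tau$. When $U_i\le w_i+1$, we also have $U_S\vee\tau'\ge U_{S\cup\{i\}}\vee\tau$. Hence $\Psi(\tau')-\Psi(\tau)\ge\pi_i(\tau)$. Since $i$ was active, its estimate at $\tau$ was at least $h_0$. So $\pi_i(\tau)\ge h_0-\kappa/4\ge\theta/16$. ∎

We now prove that prices are stable. For a vector $y$, let $y_+$ denote its coordinatewise positive part.

**Lemma 14.** Let $0=\tau^0\le\tau^1\le\dots\le\tau^r$, where $r\le k$ and $c(\tau^r)\le1$. Then, for every $w$,
$$\sum_{j=1}^r\big\|\big(\pi(\tau^{j-1})-\pi(\tau^j)\big)_+\big\|_2\le\sqrt{8L}.$$

*Proof.* Fix $U=u$ and $p>0$, and let $\xi_i=\mathbf 1\{i\in S\}$. Define
$$g_j(S)=c(u_S\vee\tau^j)-c(u_S\vee\tau^{j-1}),\qquad\alpha_j=\mathbb E\,g_j(S).$$
The functions $g_j$ are nonnegative, and their sum is at most $c(\tau^r)\le1$. Hence $\sum_j\alpha_j\le1$. A distribution on $r+1$ points has entropy at most $L$, so $\sum_j\alpha_j\ln(1/\alpha_j)\le L$.

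For these $u$ and $p$, the fall in the marginal cost of user $i$ at step $j$ is
$$\Delta_{j,i}=\mathbb E\big[g_j(S)-g_j(S\cup\{i\})\big]=\frac1p\,\mathbb E\big[g_j(S)(p-\xi_i)\big].$$
Take any $v\ge0$ with $\|v\|_2\le1$, and put $V=\sum_iv_i(p-\xi_i)$. For $y\ge0$,
$$\mathbb E\,e^{y(p-\xi_i)}=e^{yp}(1-p+pe^{-y})\le e^{p(y-1+e^{-y})}\le e^{py^2/2}.$$
By independence, $\mathbb E\,e^{\mu V}\le e^{p\mu^2/2}$ for every $\mu>0$.

If $\alpha_j=0$, then $\Delta_j=0$. Otherwise, apply Jensen's inequality under the density $g_j/\alpha_j$, and use $g_j\le1$:
$$\exp\!\Big(\frac{\mu\,\mathbb E[g_jV]}{\alpha_j}\Big)\le\frac{\mathbb E[g_je^{\mu V}]}{\alpha_j}\le\frac{e^{p\mu^2/2}}{\alpha_j}.$$
Here $\mathbb E[g_jV]=p\langle v,\Delta_j\rangle$. Taking logarithms and maximizing over $v$ gives
$$p\,\|(\Delta_j)_+\|_2\le\frac{p\mu\alpha_j}2+\frac{\alpha_j\ln(1/\alpha_j)}\mu .$$
Summing over $j$ with $\mu=\sqrt{2L/p}$, we obtain $\sum_j\|(\Delta_j)_+\|_2\le\sqrt{2L/p}$.

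The vector $\pi(\tau^{j-1})-\pi(\tau^j)$ is obtained from $\Delta_j$ by zeroing the coordinates with $u_i>w_i+1$ and averaging over $u$ and $p$. The function $y\mapsto\|y_+\|_2$ is convex, and zeroing coordinates does not increase it. So the sum in the lemma is at most $\int_0^1\sqrt{2L/p}\,dp=\sqrt{8L}$. ∎

The splitting rule converts this bound into a bound on the sizes of the recursive calls.

**Lemma 15.** If its estimates are accurate, the sets $Y$ that a call hands to recursive calls satisfy $\sum_Y\sqrt{|Y|}\le\sqrt q/2$.

*Proof.* Consider a split of level $a$, with $Y=Z_{a+1}$. Go back to the previous split of level $a$, or to Step 3 if there is none. Every user who remained active at that time had an estimate of at least $h_{a+1}$. The users of $Z_a$ now have estimates below $h_a$, and there are at least $|Y|/2$ of them. Each of their prices has therefore fallen by at least $\kappa/2$.

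By the triangle inequality, the steps between these two times contribute at least $\frac\kappa2\sqrt{|Y|/2}$ to the sum in Lemma 14. For a fixed level, these intervals of steps are disjoint. So the splits of one level satisfy $\sum\sqrt{|Y|}\le8\sqrt L/\kappa$. Over all $D$ levels, the total is at most
$$\frac{8D\sqrt L}{\kappa}=\frac{64D^2\sqrt L}\theta=\frac{\sqrt q}4 .$$
Finally, $\sqrt{|Y_0|}\le\sqrt q/4$ by Step 2. ∎

*Proof of Theorem 9.* Suppose first that all estimates are accurate. We show by induction that a call on $q$ users pays at most $194\Lambda\sqrt q$, including its descendants. A call that stops in Step 1 pays at most $q\le\Lambda\sqrt q$. By Lemma 13, any other call itself pays at most $96q\theta+16/\theta\le97\Lambda\sqrt q$. By Lemma 15 and induction, its descendants pay at most another $97\Lambda\sqrt q$.

The children of a call are disjoint, and each has at most a quarter of its users. So there are at most $kD$ calls. Allow each call $\lceil\log_2(2k^2D)\rceil$ trials in Step 2. Run Price-and-Split$([k])$, and abort if it would exceed this number of trials, make more than $kD$ calls, or pay more than $194\Lambda\sqrt k$. Upon aborting, finish all $k$ users.

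This procedure makes polynomially many estimates, and $1/\kappa\le8D\sqrt k$. By Hoeffding's inequality, polynomially many fresh samples per estimate make all estimates accurate with probability at least $1-1/(2k)$. By Lemma 12, the probability that some call uses up its trials without a lucky one is at most $1/(2k)$.

So we abort with probability at most $1/k$, and the expected cost is at most $194\Lambda\sqrt k+1$ in units of $B$. Lemma 1 uses at most $n$ budgets, and $\Lambda=O(\log^{5/2}k)$. ∎

## 5 Inadequacy of Approximate Solvers

Algorithm 2 relies on small differences between large costs. We now show that this precision is needed. A *$(1+\gamma)$-approximate solver* is a fixed function $\tilde c$ with $\mathrm{opt}\le\tilde c\le(1+\gamma)\mathrm{opt}$. An algorithm *names* a state when it queries or buys it, and it then learns only the value of $\tilde c$. Purchases are still charged at their optimal cost.

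**Theorem 16.** Let $\gamma\in(0,1]$. A randomized algorithm that names at most $Q$ states, and accesses the costs only through a $(1+\gamma)$-approximate solver, has worst-case competitive ratio
$$\Omega\!\left(\frac{\gamma^2k}{\log^2k\,\log(kQ)}\right).$$
This holds even if each user has one request and $\mathrm{opt}(T)$ is known.

*Proof.* We may assume that $k$ is large, and we identify states with sets of users. Let
$$H=\lceil2\log_2k\rceil+3,\qquad\beta=\gamma/4,\qquad G=3\beta^{-2}\ln(2^{H+5}Q).$$

*The instance.* Each user independently walks down a complete binary tree of height $H$. At an internal node, it stops with probability $1/H$ and otherwise moves to a uniformly random child. Let $X_v$ be the set of users who visit node $v$, and let $Z_v$ be the set of those who stop at an internal node $v$. The input is the set $R$ of users who reach leaves, in left-to-right order, with ties broken by index.

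For a nonempty set $A$ and an internal node $v$, put
$$z_v=\max\{G,|A\cap Z_v|\},\qquad x_v=\max\{G,|A\cap X_v|/H\}.$$
Define $\mathrm{opt}(A)=\max_vz_v/G$. This cost is monotone and composable, and $\mathrm{opt}(R)=1$ whenever $R$ is nonempty.

Let $y_v=x_v$ if $|z_v-x_v|\le\beta x_v$, and let $y_v=z_v$ otherwise. The solver returns
$$\tilde c(A)=(1+\beta)\max_vy_v/G .$$
This is a valid solver, because $z_v/(1+\beta)\le y_v\le z_v/(1-\beta)$ and $(1+\beta)/(1-\beta)\le1+\gamma$.

*What the solver reveals.* Expose the walks by a left-to-right depth-first search. *Opening* an internal node reveals which of its visitors stop there and which move to each child. When the search reaches a leaf, the users at that leaf arrive.

Call an unopened internal node *pending* if it is the root or its parent is open. At most $H$ nodes are pending at any time. For a pending node $v$, the set $X_v$ is known, but the walks of its users from $v$ onward are independent of everything exposed so far.

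Call a named set $A$ *typical* if, at the time it is named, every pending node $v$ satisfies
$$|z_v-x_v|\le\beta x_v\quad\text{and}\quad z_{v'}\le x_v\ \text{ for all internal proper descendants }v'\text{ of }v.$$
We always have $x_{v'}\le x_v$. So for a typical set, $y_{v'}\le x_v=y_v$, and
$$\tilde c(A)=\frac{1+\beta}G\max\Big\{\max_{v\text{ open}}y_v,\ \max_{v\text{ pending}}x_v\Big\}.\tag{1}$$
The right-hand side depends only on what has been exposed.

Consider an ideal run in which the first $Q$ named sets are answered by the right-hand side of (1). Given the exposed information, each set named in this run is independent of the unexposed steps. For a pending node $v$, the count $|A\cap Z_v|$ is then binomial with mean $|A\cap X_v|/H\le x_v$. For a proper descendant $v'$, the count $|A\cap Z_{v'}|$ is binomial with mean at most $x_v/2$.

By a Chernoff bound, each count deviates from its mean by more than $\beta x_v$ with probability at most $2e^{-\beta^2G/3}$. If no count does so, the set is typical. There are fewer than $2^H$ internal nodes, so with probability at least $15/16$ all named sets are typical. In that case the ideal run coincides with the real one.

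*The cost of the algorithm.* Each user belongs to $R$ with probability $(1-1/H)^H\ge1/4$. So $|R|\ge k/8$ except with probability $e^{-k/32}$. Some two users share a leaf with probability at most $\binom k22^{-H}\le1/16$. With probability at least $1/2$, therefore, all named sets are typical, $|R|\ge k/8$, and no leaf is shared. Assume that this happens.

Consider a purchase $A$. For each pending node $v$, typicality gives
$$|A\cap X_v|\le Hx_v\le2Hz_v\le2HG\,\mathrm{opt}(A).$$
Every current or future arrival lies in $X_v$ for a pending $v$, or at the current leaf or its sibling. So $A$ serves at most $(2H^2G+2)\,\mathrm{opt}(A)$ of these arrivals. Each user of $R$ must be served by a purchase made no later than its arrival. The algorithm therefore pays at least $k/(16H^2G+16)$.

Since $H=O(\log k)$ and $G=O(\gamma^{-2}\log(kQ))$, averaging gives a fixed cost function, solver and input with the claimed ratio. ∎

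## 6 Conclusion, Limitations, and Future Work

We showed that online search over $k$ sequences has optimal competitive ratio $\Theta(\sqrt k)$, and found the optimal dependence on prediction errors and on sample size up to constant factors. An exact offline solver gives nearly the optimal ratio in polynomial time, whereas an approximate solver leaves it nearly linear in $k$.

The constants in Theorem 9 are large, so its improvement over $4k$ is asymptotic. We do not know whether its logarithmic factors or its use of randomness are necessary. The algorithms of Section 3 are not claimed to run in polynomial time, and it would be interesting to obtain their $\sqrt{\eta^+}$ dependence efficiently. Finally, Theorem 16 concerns black-box access, so approximation algorithms for a specific problem may expose enough structure to avoid it.
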